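# Bicriteria Approximation of Low-Rank Representation under General Error Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank representation (LRR) writes a data matrix as $X=AZ+E$, where $A$ is a dictionary, $Z$ has low rank and $E$ is small. We ask how well this can be done on arbitrary data when the output rank may exceed the target rank $r$. The error is measured in any norm that is given by an evaluation oracle and is unchanged by permutations and sign changes of the samples. For every such norm and every dictionary, a polynomial-time algorithm attains rank $\tilde O(r)$ and error $\tilde O(\sqrt r)$ times the rank-$r$ optimum, where $\tilde O$ hides logarithms of the dimensions. It works by letting the data represent itself. Over this class of problems the exponent $1/2$ is optimal unless P = NP, even if the output rank may be any fixed polynomial in $r$ and those logarithms. When the dictionary may be learned, the factor drops to $1+\varepsilon$, at rank $\tilde O(r^6/\varepsilon^8)$, under two further conditions on the norm. These hold for all entrywise monotone norms in the class, for all $\ell_p\to\ell_q$ operator norms, and for their infimal convolutions.

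## I. Introduction

Samples drawn from a few low-dimensional subspaces form a matrix of low rank, but what one observes is a corrupted copy of it. The corruption may be small and dense, confined to a few entries, confined to a few samples, or spread over contiguous groups of features. Often several kinds occur together. Liu et al. [1] expressed the correction of all these errors as one problem:
$$\min_{Z,E}\ \operatorname{rank}(Z)+\lambda\|E\|_\ell\quad\text{s.t.}\quad X=AZ+E .$$
The dictionary $A$ supplies the admissible building blocks, and $\|\cdot\|_\ell$ encodes the expected type of error.

They analyzed a convex relaxation with $A=X$ and showed exact recovery for clean data and, under conditions, for outliers. For arbitrary errors, their bound [1, Theorem 5.3] does not decrease with the size of the errors. They left general dictionaries and learned dictionaries as future work. These issues lead to the following problem.

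**Problem 1.1.** With no assumption on the data, how close can an efficient algorithm come to the best trade-off between rank and error? How does the answer depend on the dictionary and on the error norm?

The rank has to be relaxed if one wants a small approximation factor. At rank exactly $r$, no constant factor is achievable for entrywise $\ell_p$ error with $1<p<2$, assuming the Small Set Expansion Hypothesis [8]. We therefore allow a larger output rank. Our basic assumption is that the order and signs of the samples do not affect the norm. The contributions are as follows.

- **Self-representation works for every such norm.** We compute $Z$ of rank $\tilde O(r)$ such that $XZ$ is within a factor $\tilde O(\sqrt r)$ of the best rank-$r$ approximation (Theorem 4.1). The same bounds follow for any prescribed dictionary (Corollary 4.1).
- **The square root is the computational threshold for this class.** A factor $r^{1/2-\gamma}$ is NP-hard to achieve, even with a polynomially larger rank (Theorem 4.2).
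- **Learning the dictionary removes the threshold for a wide subclass.** For the *admissible* norms of Definition 3.1, the factor $1+\varepsilon$ is achievable at rank $\tilde O(r^6/\varepsilon^8)$ (Theorem 5.1). The hardness result already holds for an admissible norm, so the improvement is due to the freedom of the dictionary.

These are complexity results about error correction. They do not segment the samples, and the algorithms are not designed for practical use.

## II. Related Work

Earlier guarantees fall into three groups: recovery under a data model, worst-case approximation for entrywise losses, and regression with a prescribed dictionary.

Robust PCA [2], Outlier Pursuit [3] and LRR [1] give exact recovery when the clean matrix is incoherent and the errors have a suitable support. Our conclusions are approximate, but they hold for all inputs.

Worst-case approximation in entrywise $\ell_1$ began with Song, Woodruff and Zhong [4]. They also showed that selecting $\mathrm{poly}(r)$ columns cannot beat the factor $r^{1/2-\gamma}$. Chierichetti et al. [5] treated entrywise $\ell_p$ by fitting a constant fraction of the columns in each round, a scheme that we reuse.

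The closest results are those of Mahankali and Woodruff [6] and Woodruff and Yasuda [7]. For $\ell_1$, the first paper obtains the factor $\tilde O(\sqrt r)$ at rank $\tilde O(r)$. It also obtains $1+\varepsilon$ at rank $3r$ in time $2^{\mathrm{poly}(r/\varepsilon)}+\mathrm{poly}(dn)$. The second treats other entrywise losses, and obtains $1+\varepsilon$ in polynomial time for $2<p<\infty$, at a rank whose exponent grows with $p$. Both combine a crude relative approximation with an additive one, as we do. Approximation schemes at fixed rank appear in [8], [9]. These analyses use the fact that the loss splits over entries or columns. Our norms need not split in either way.

With a prescribed dictionary, the problem is known as reduced-rank regression. The Frobenius case is classical, and the spectral case is treated in [10]. The $\ell_1$ case is considered in [6], with running time exponential in $\mathrm{poly}(r)$.

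## III. Preliminaries and Problem Statement

### A. Main Notations

The columns of $X\in\mathbb R^{d\times n}$ are samples and its rows are features. Throughout,
$$h=\lceil\log_2(d+n)\rceil .$$
We write $\|M\|$, $\|M\|_F$, $\|M\|_1$ and $\|M\|_\infty$ for the spectral, Frobenius, entrywise $\ell_1$ and entrywise maximum norms. The sum of the Euclidean lengths of the columns is $\|M\|_{2,1}$. Absolute values, the relation $\le$ and the product $\circ$ are entrywise. The indicator vector of a set $J$ is $\mathbf 1_J$.

The *line sums* of $M$ are the row and column sums of $|M|$. The norm $\gamma_2(M)$ is the least $g$ such that $M=UV^T$ with all rows of $U$ and $V$ of length at most $\sqrt g$. It is computable by semidefinite programming.

*Truncating $M$ at level $\theta$* means writing $M=M^++M^-$, where $M^+$ collects the terms of the SVD with singular value above $\theta$. Then $\operatorname{rank}(M^+)\le\|M\|_F^2/\theta^2$ and $\|M^-\|\le\theta$. No row or column of $M^-$ is longer than the corresponding one of $M$.

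### B. Error Norms

**Definition 3.1.** A norm $N$ on $\mathbb R^{d\times n}$ is *exchangeable* if it is invariant under permutations and sign changes of the columns. It is *admissible* if, in addition:

1. it is invariant under sign changes of the rows;
2. $N(M)\le N(a\mathbf 1_J^T)$ whenever $|M|\le|a|\mathbf 1_J^T$, for $a\in\mathbb R^d$ and $J\subseteq\{1,\dots,n\}$.

Neither notion requires invariance under permutations of the features.

**Lemma 3.1.** The following norms are admissible.

(a) Every norm that is invariant under column permutations and is monotone, meaning that $|M|\le|M'|$ implies $N(M)\le N(M')$.

(b) The $\ell_p\to\ell_q$ operator norms, for $1\le p,q\le\infty$.

(c) Positive multiples, sums, maxima and infimal convolutions of admissible norms.

Part (a) covers all mixed norms $\ell_{p,q}$, weighted features, and overlapping groups of pixels. Part (c) covers
$$N(E)=\min_{E=E_1+E_2+E_3}\ \lambda_1\|E_1\|+\lambda_2\|E_2\|_1+\lambda_3\|E_3\|_{2,1},\tag{1}$$
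with $\lambda_i>0$. This norm models dense noise, scattered corruptions and sample-specific corruptions at once.

Exchangeability enters through the following fact.

**Lemma 3.2.** If $N$ is exchangeable and the line sums of $Z\in\mathbb R^{n\times n}$ are at most $c$, then $N(MZ)\le cN(M)$.

### C. Problem Statement

**Problem 3.1.** Given $X$, $A$, $N$ and $r\ge1$, find $Z$ of small rank such that $N(X-AZ)$ is within a small factor of
$$\mathrm{OPT}_r(X;A)=\min_{\operatorname{rank}(Z)\le r}N(X-AZ).$$

We write $\mathrm{OPT}_r(X)$ when $A$ is the identity. That case is the same as learning the dictionary together with $Z$.

Inputs are rational. An oracle evaluates $N$ to any requested precision, and we know an integer $\beta$ with $2^{-\beta}\|M\|_F\le N(M)\le2^\beta\|M\|_F$. "Polynomial time" means polynomial in the input length, $\beta$ and, where present, $1/\varepsilon$, counting oracle calls. For norms such as (1), the oracle itself runs in polynomial time. We describe the algorithms in exact arithmetic and treat precision in Appendix B.

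## IV. Low-Rank Representation with a Prescribed Dictionary

### A. The Data as Its Own Dictionary

**Theorem 4.1.** For every exchangeable $N$, a deterministic polynomial-time algorithm finds $Z$ with
$$\operatorname{rank}(Z)=O(rh^3),\qquad N(X-XZ)\le K\cdot\mathrm{OPT}_r(X),\qquad K=3000\,h^{5/2}\sqrt r .$$

**Corollary 4.1.** For every exchangeable $N$ and every $A$, a deterministic polynomial-time algorithm finds $Z$ of rank $O(rh^3)$ with $N(X-AZ)\le3K\cdot\mathrm{OPT}_r(X;A)$.

Write $X=L+E$ with $L$ of rank at most $r$. Any $Z$ with $LZ=L$ leaves the residual $E-EZ$. By Lemma 3.2, we want such a $Z$ with small line sums. The projector onto the row space of $L$, called the shape interaction matrix in [1], can have large line sums. Reweighting the samples repairs this for most of them. The next lemma is a form of the reweighting lemma of Cohen et al. [11].

**Lemma 4.1.** Let $L$ have $m$ columns and rank at most $\rho$, and let $0<\xi<1$. There are $s\in\{0,1\}^m$ with at most $\xi m$ zeros, and matrices $U,V$, such that
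$$LUV^T=L\operatorname{diag}(s),\qquad\|U\|,\|V\|\le1,$$
and all rows of $U$ and $V$ have length at most $\sqrt{\rho/(\xi m)}$.

### B. The Algorithm

For a set $J$ of $m$ active samples, put $\sigma=\sqrt{2r/m}$. Let $\mathcal S_J$ be the convex set of pairs $(s,Z)$ such that

- $s\in[0,1]^J$ and $\sum_js_j\ge m/2$;
- $Z\in\mathbb R^{J\times J}$, $\|Z\|\le1$, and all rows and columns of $Z$ have length at most $\sigma$.

Lemma 4.1 with $\xi=1/2$ gives a pair $(s^*,Z^*)\in\mathcal S_J$ with
$$L_J(\operatorname{diag}(s^*)-Z^*)=0.\tag{2}$$
Here $L_J$ and $X_J$ are sets of columns. For the $n\times n$ identity $I$ and the coefficient matrix $T$ below, a single subscript selects rows.

A member of $\mathcal S_J$ has only $O(r)$ large singular values. The small ones cannot simply be dropped, because $X$ may be much larger than $E$. We remove them by solving a linear system. This multiplies the residual by a matrix $P$ that depends on the candidate, so we test each candidate after that multiplication. A failed test supplies a cutting plane, as in the round-or-cut method of [12].

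---

**Algorithm 1: Self-representation**

**Input:** $X$, $r$, and a guess $\tau$ for $\mathrm{OPT}_r(X)$. Put $\Lambda=300h^{3/2}\sqrt r$.

**Initialize:** $J=\{1,\dots,n\}$, $T=0\in\mathbb R^{J\times n}$, $\hat Z=0\in\mathbb R^{n\times n}$.

**While** $J\ne\emptyset$:

1. Put $m=|J|$. In the diagonal matrix $\Omega$, set $\Omega_{jj}=\sqrt m$ for $j\in J$ and keep the other entries.
2. Truncate $T\Omega$ at level $\sqrt m$, and call the parts $T^+\Omega$ and $T^-\Omega$.
3. For a candidate $(s,Z)\in\mathcal S_J$, truncate $Z$ at level $1/24$ and define
$$H=\{j:s_j\ge\tfrac14\},\quad S=\operatorname{diag}(s_H),\quad P=(S-Z^-_{H,H})^{-1}(I_H+T^-_H).$$
Use the ellipsoid method to find a candidate with
$$N\big(X_J(\operatorname{diag}(s)-Z)_{:,H}\,P\big)\le2\Lambda\tau.\tag{3}$$
4. Add $T^++Z^+_{:,H}P$ to the rows $J$ of $\hat Z$.
5. With $J'=J\setminus H$, set $T\leftarrow T^-_{J'}+Z^-_{J',H}P$ and $J\leftarrow J'$.

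**Output:** $\hat Z$.

---

The guess $\tau$ starts at a lower bound for $\mathrm{OPT}_r(X)$. If Step 3 exceeds its polynomial iteration bound, we double $\tau$ and restart.

### C. Optimality of the Square Root

For the dictionary $X$, the loss is unavoidable regardless of running time. The example is of the type used in [4] against column selection.

**Proposition 4.1.** Let $N=\|\cdot\|_1$. For all $r\ge1$ and $n\ge3$ there is $X\in\mathbb R^{(r+n)\times n}$ such that every $Z$ of rank at most $n/(13r)$ satisfies
$$\|X-XZ\|_1>\tfrac18\sqrt{r/\ln n}\cdot\mathrm{OPT}_r(X).$$

In the generality of Corollary 4.1, no efficient method has a better exponent.

**Theorem 4.2.** Fix $c\ge1$ and $0<\gamma<1/2$. Unless P = NP, no polynomial-time algorithm always returns $Z$ with
$$\operatorname{rank}(Z)\le(rh)^c,\qquad N(X-AZ)\le r^{1/2-\gamma}h^c\cdot\mathrm{OPT}_r(X;A).$$
This holds for each of the following families of instances.

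(a) The dictionary is part of the input, and $N$ is the admissible norm $\max_{j,g}\sum_{i\in g}|E_{ij}|$, where $g$ ranges over a given partition of the features.

(b) The dictionary is the identity, and $N$ is an explicitly given exchangeable norm that can be evaluated in polynomial time.

## V. Low-Rank Representation with a Learned Dictionary

### A. An Approximation Scheme

**Theorem 5.1.** For every admissible $N$ and $0<\varepsilon<1$, a deterministic polynomial-time algorithm finds $D$ with
$$\operatorname{rank}(D)=O(r^6\varepsilon^{-8}h^{34}),\qquad N(X-D)\le(1+\varepsilon)\,\mathrm{OPT}_r(X).$$

Unless P = NP, Theorem 4.2(a) rules out this statement for a prescribed dictionary, and Theorem 4.2(b) rules it out for norms that are only exchangeable.

Suppose that $X=X_0+E_0$, where the columns of $X_0$ lie in subspaces whose dimensions sum to at most $r$. The triangle inequality then gives
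$$N(D-X_0)\le(2+\varepsilon)N(E_0).$$
This requires no incoherence and no assumption on the support of $E_0$.

### B. Learning the Scales of the Residual

Theorem 4.1 provides a low-rank matrix $D_0$. Rescale so that $R=X-D_0$ has $N(R)=1$. It remains to correct $R$ to additive accuracy $\varepsilon/K$.

A matrix with bounded $\gamma_2$ norm is entrywise close to one of low rank, by dimension reduction (see [17]). To use this, we must know at what scale to correct each feature and each sample. We learn the scales through a probability vector $\mu=(p,q)$ on the $d+n$ rows and columns.

Fix $\rho\ge1$ and $0<\xi<1$, and put $\Gamma=3\rho h^{3/2}/\xi^2$. Given $\mu$, sort the samples by decreasing $q_j$. Cut this list into at most $h$ classes $J_1,J_2,\dots$ of sizes $1,2,4,\dots$, the last possibly incomplete. For each class, choose a scale vector
$$u_b\in\arg\max\Big\{\sum_{i:\,p_i>0}p_i\ln u_i:\ u\ge0,\ N(u\mathbf 1_{J_b}^T)\le1\Big\}.\tag{4}$$
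This is the variational problem behind Lozanovskii's factorization [15]. Define the compact convex set
$$\mathcal C(\mu)=\{M:\ M_{:,J_b}=\operatorname{diag}(u_b)G_b\text{ with }\gamma_2(G_b)\le\Gamma\text{ for all }b\}.$$
For a set $\mathcal O$ of rows and columns, let $M^{\mathcal O}$ be $M$ with those rows and columns set to zero.

**Lemma 5.1.** Let $N$ be admissible, $\operatorname{rank}(\Delta)\le\rho$ and $N(\Delta)\le2$. For every $\mu$ there is $\mathcal O$ with $\mu(\mathcal O)\le4\xi$ and $\Delta^{\mathcal O}\in\mathcal C(\mu)$.

So we need a $\mu$ for which sets of small mass contribute little to the error. Contributions are measured by dual certificates, that is, by matrices $Y$ with dual norm $N^*(Y)\le1$. Say that $\mu$ *covers* $Y$ if $G=Y\circ R$ satisfies
$$|G\mathbf 1|\le6p,\qquad|G^T\mathbf 1|\le6q,\qquad\begin{bmatrix}6\operatorname{diag}(p)&G\\G^T&6\operatorname{diag}(q)\end{bmatrix}\succeq0.\tag{5}$$
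These conditions are jointly convex in $(Y,\mu)$.

**Lemma 5.2.** Let $N$ be admissible and $N(R)\le1$. Every $Y$ with $N^*(Y)\le1$ is covered by some $\mu$. If $\mu$ covers $Y$, then $\langle Y,R-R^{\mathcal O}\rangle\le9\mu(\mathcal O)$ for every $\mathcal O$.

Different certificates may need different covers. An entropy penalty limits how many covers have to be examined. Let $\mathrm{KL}(\mu)\in[0,h]$ be the relative entropy of $\mu$ with respect to the uniform distribution.

---

**Algorithm 2: Learning the dictionary**

**Input:** $X$, $r$, $\varepsilon$.

1. Compute $D_0=X\hat Z$ by Algorithm 1. If $D_0=X$, return it. Otherwise rescale so that $R=X-D_0$ has $N(R)=1$.
2. Put $\rho=r+\operatorname{rank}(D_0)$, $\xi=\varepsilon/(50K)$, $n_s=\lceil82h/\xi^2\rceil$ and $\mathcal K_0=\{0\}$.
3. For $t=0,\dots,n_s-1$, let $(Y_t,\mu_t)$ maximize the concave function
$$F_t(Y,\mu)=\min_{M\in\mathcal K_t}\langle Y,R-M\rangle-\frac\xi h\,\mathrm{KL}(\mu)$$
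subject to $N^*(Y)\le1$ and (5). Set $\mathcal K_{t+1}=\operatorname{conv}(\mathcal K_t\cup\mathcal C(\mu_t))$.
4. Find $M\in\mathcal K_{n_s}$ minimizing $N(R-M)$, as a convex combination of members of the sets $\mathcal C(\mu_t)$.
5. In each member, replace every block $G_b$ by a low-rank matrix within $\xi/h$ of it entrywise. Call the resulting combination $\tilde M$.

**Output:** $D=D_0+\tilde M$, scaled back.

---

## VI. Conclusion and Future Work

Over all exchangeable norms and all dictionaries, and with a polynomial relaxation of the rank, the best exponent of $r$ in the approximation factor of LRR is $1/2$ unless P = NP. Self-representation attains it at nearly linear rank. For admissible norms, a learned dictionary gives the factor $1+\varepsilon$. Several questions remain.

- Theorem 4.2(a) uses a group norm. We do not know the threshold for entrywise $\ell_1$ error with a prescribed dictionary.
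- The exponents in Theorem 5.1 are large, and we have not tried to minimize them.
- The counting measures $\ell_0$ and $\ell_{2,0}$, also considered in [1], are not norms and are not covered.

## Appendix

### A. Proofs

#### 1) Proofs of Lemmas 3.1 and 3.2

For Lemma 3.2, take $c=1$. The matrix $|Z|$ is dominated entrywise by a doubly stochastic matrix. By Birkhoff's theorem, $Z$ is therefore a convex combination of matrices $\Pi\circ G$, with $\Pi$ a permutation matrix and $\|G\|_\infty\le1$. Each of these is an average of signed permutation matrices, which preserve $N$.

In Lemma 3.1, the invariances and part (a) are immediate. For (b), the bound $|M|\le|a|\mathbf 1_J^T$ gives $\|Mv\|_q\le\|a\mathbf 1_J^T|v|\|_q$ for every $v$.

In (c), only condition 2 for an infimal convolution needs an argument. Suppose $a\mathbf 1_J^T=M_1+M_2$. Multiply on the right by $\mathbf 1_J\mathbf 1_J^T/|J|$. By Lemma 3.2, this gives $a=a_1+a_2$ with $N_k(a_k\mathbf 1_J^T)\le N_k(M_k)$. If $|M|\le|a|\mathbf 1_J^T$, split row $i$ of $M$ in the ratio $|(a_1)_i|:|(a_2)_i|$. The $k$-th part is dominated by $|a_k|\mathbf 1_J^T$, so the total cost is at most $N_1(M_1)+N_2(M_2)$. ∎

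#### 2) Proof of Lemma 4.1

Let $l_j$ be the columns of $L$. Put $\alpha=\rho/(\xi m)$ and $\Sigma(w)=\sum_jw_jl_jl_j^T$. For $\delta>0$, maximize $\sum_jw_j$ over the nonempty compact set of $w\in[0,1]^m$ with
$$w_j\,l_j^T(\Sigma(w)+\delta I)^{-1}l_j\le\alpha\quad\text{for all }j.$$
Raising $w_j$ does not increase the left side for any other index. Hence, at a maximizer, equality holds whenever $w_j<1$. The left sides sum to at most $\rho$, so at most $\rho/\alpha=\xi m$ weights are below 1.

The constraints say that $w_jl_jl_j^T\preceq\alpha(\Sigma(w)+\delta I)$. Let $\delta\to0$ along a subsequence on which $w$ converges and the set $\{j:w_j=1\}$ is constant. Let $s$ be the indicator of this set. In the limit, $w_jl_jl_j^T\preceq\alpha\Sigma(w)$.

Put $C=\operatorname{diag}(\sqrt w)$. The last inequality says that every $y$ in the row space of $LC$ has $y_j^2\le\alpha\|y\|_2^2$. So if the columns of $Q$ form an orthonormal basis of that space, the rows of $Q$ have length at most $\sqrt\alpha$. Take $U=CQ$ and $V=\operatorname{diag}(s)Q$. Then $LUV^T=LC\operatorname{diag}(s)=L\operatorname{diag}(s)$. ∎

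#### 3) Proof of Theorem 4.1

If $\operatorname{rank}(X)\le r$, return $X^\dagger X$. Otherwise write $X=L+E$ with $\operatorname{rank}(L)\le r$ and $N(E)=\mathrm{OPT}_r(X)>0$.

*Number of rounds.* Every candidate has $m/2\le|H|+(m-|H|)/4$, so $|H|\ge m/3$. There are thus at most $2h$ rounds. Each round accounts for at most 1 in $\sum_j\Omega_{jj}^{-2}$, so
$$\textstyle\sum_j\Omega_{jj}^{-2}\le2h.\tag{6}$$

*Invariants.* We claim that after $k$ rounds, if $J$ is nonempty:

- the columns of $T$ indexed by $J$ vanish;
- the rows of $T\Omega$ have length at most $15k\sqrt r$;
- the columns of $T$ have length at most $5\sigma$.

This is clear for $k=0$. Assume it for $k$. Step 1 does not change $T\Omega$. After Step 2, the matrix $T^-$ has the same three properties, and $\|T^-\Omega\|\le\sqrt m$.

Consider any candidate, and put $B=S-Z^-_{H,H}$. Its least singular value is at least $1/4-1/24$, so $\|B^{-1}\|\le24/5$. Consequently
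$$\|P\Omega\|\le10\sqrt m.\tag{7}$$
Write $P=S^{-1}I_H+P'$. The equation $BP=I_H+T^-_H$ gives two formulas:
$$P'=S^{-1}(T^-_H+Z^-_{H,H}P)=B^{-1}(T^-_H+Z^-_{H,H}S^{-1}I_H).$$
Use the first formula with (7) and $\sigma\sqrt m=\sqrt{2r}$. In the second, the two terms in parentheses occupy disjoint columns, of lengths at most $5\sigma$ and $4\sigma$. We obtain
$$\text{rows of }P'\Omega\text{ have length}\le60k\sqrt r+40\sqrt{2r},\qquad\text{columns of }P'\text{ have length}\le24\sigma.\tag{8}$$

The new matrix $T=T^-_{J'}+Z^-_{J',H}P$ vanishes on the columns $J'$. By (7), its weighted row lengths grow by at most $10\sqrt{2r}<15\sqrt r$. By (8) and $\|Z^-\|\le1/24$, its columns in $H$ have length at most $4\sigma+\sigma$, and its other columns have length at most $5\sigma+\sigma$. Since $\sigma$ grows by a factor of at least $\sqrt{3/2}>6/5$, the invariants persist.

*Step 3 terminates when $\tau\ge N(E)$.* Fix a candidate, with its $H$ and $P$, and define the convex function
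$$\psi(s',Z')=N\big(X_J(\operatorname{diag}(s')-Z')_{:,H}P\big).$$
We bound it at the pair $(s^*,Z^*)$ of (2). We have
$$(\operatorname{diag}(s^*)-Z^*)_{:,H}P=\operatorname{diag}(s^*)_{:,H}S^{-1}I_H+G,\qquad G=\operatorname{diag}(s^*)_{:,H}P'-Z^*_{:,H}P .$$
The first term has line sums at most 4.

By (7) and (8), the rows of $G\Omega$ have length at most $60k\sqrt r+50\sqrt{2r}\le191h\sqrt r$. By (6) and Cauchy–Schwarz, the row sums of $|G|$ are at most $271h^{3/2}\sqrt r$. The columns of $G$ have length at most $24\sigma+4\sigma+24\sigma$, so the column sums of $|G|$ are at most $52\sqrt{2r}$.

All line sums of the whole matrix are therefore at most $\Lambda$. By (2), we may replace $X_J$ by $E_J$ in $\psi(s^*,Z^*)$. Lemma 3.2, applied after padding with zero rows, gives
$$\psi(s^*,Z^*)\le\Lambda N(E)\le\Lambda\tau\quad\text{for every candidate.}\tag{9}$$

Run the ellipsoid method as follows. A query outside $\mathcal S_J$ is separated from $\mathcal S_J$. A query inside is accepted if it satisfies (3). Otherwise it is cut off using a subgradient of its own function $\psi$.

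The set $\mathcal S_J$ contains a ball of inverse polynomial radius about $(\frac34\mathbf 1,0)$. Shrink this ball toward $(s^*,Z^*)$ by a factor $2^{-\mathrm{poly}}$. By (7), the functions $\psi$ have a common Lipschitz constant $2^{\mathrm{poly}}$. So by (9), all of them are at most $1.5\Lambda\tau$ on the shrunken ball. No cut removes any of this ball, and the volume argument of [19] forces acceptance in polynomially many steps. In particular, the doubling stops at some $\tau\le2N(E)$.

*Rank.* In each round, $\operatorname{rank}(T^+)\le\|T\Omega\|_F^2/m\le900h^2r$ and $\operatorname{rank}(Z^+)\le24^2\cdot2r$. Hence $\operatorname{rank}(\hat Z)=O(rh^3)$.

*Error.* Let $F$ be the matrix inside the norm in (3), and let $T_{\rm new}$ be the result of Step 5. Expanding,
$$F=X_H(I_H+T^-_H)-X_{J'}Z^-_{J',H}P-X_JZ^+_{:,H}P .$$
This rearranges to
$$X_J(I_J+T)=X_{J'}(I_{J'}+T_{\rm new})+X_J(T^++Z^+_{:,H}P)+F .$$
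The left side equals $X$ in the first round, and the first term on the right is absent in the last. Summing over rounds shows that $X-X\hat Z$ is the sum of the matrices $F$. Its norm is at most $2h\cdot2\Lambda\tau\le2400h^{5/2}\sqrt r\,N(E)$. ∎

#### 4) Proof of Corollary 4.1

Let $W$ minimize $N(X-AW)$ with no rank constraint, and put $X'=AW$. Then $N(X-X')\le\mathrm{OPT}_r(X;A)$, and so $\mathrm{OPT}_r(X')\le2\,\mathrm{OPT}_r(X;A)$. Apply Theorem 4.1 to $X'$ to obtain $Z'$. The matrix $Z=WZ'$ has rank $O(rh^3)$ and error at most $(1+2K)\mathrm{OPT}_r(X;A)$. ∎

#### 5) Proof of Proposition 4.1

Put $\eta=2\sqrt{(\ln n)/r}$. By Hoeffding's inequality, there is $G\in\{\pm r^{-1/2}\}^{r\times n}$ whose distinct columns have inner products at most $\eta$ in absolute value. Let $X=[\eta^{-1}G;\,I]$. Dropping the identity block shows that $\mathrm{OPT}_r(X)\le n$.

Let $w$ be column $j$ of $I-Z$. The error in that column is $e_j=\eta^{-1}\|Gw\|_1+\|w\|_1$. Taking the inner product of $Gw$ with column $j$ of $G$ gives $|w_j|\le\eta e_j$.

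Suppose the total error is at most $n/(4\eta)=\frac n8\sqrt{r/\ln n}$. Then $e_j\le1/(2\eta)$ on a set $H$ of at least $n/2$ columns. Each such column of $Z$ has diagonal entry at least $1/2$ and length at most $1+1/(2\eta)$. Therefore
$$\operatorname{rank}(Z)\ge\frac{\operatorname{tr}(Z_{H,H})^2}{\|Z_{H,H}\|_F^2}\ge\frac{n}{2(2+1/\eta)^2}>\frac n{13r}.\qquad∎$$

#### 6) Proof of Theorem 4.2

A Label Cover instance consists of a bipartite multigraph with edges $e=(v,u)$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $u$. The value $\nu$ is the largest fraction of edges satisfied by one labeling.

Dinur and Steurer [13] proved the following. For every constant $c'$, on instances of size $n_0$ with $|\Sigma|\le n_0$, it is NP-hard to distinguish $\nu=1$ from $\nu\le(\log n_0)^{-c'}$. The operator $\mathcal G$ below is also taken from their work.

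*An operator whose norm reflects the value.* For an array $f(v,a)$, put $\|f\|_\diamond=\max_v\sum_a|f(v,a)|$ and
$$(\mathcal Gf)(u,a')=\operatorname*{avg}_{e=(v,u)}\ \sum_{a:\,\pi_e(a)=a'}f(v,a),$$
where the average is over the edges at $u$. Let $W$ consist of $|\Sigma|$ columns of a Hadamard matrix of order at most $2|\Sigma|$. For each edge $e=(v,u)$ and each row $k$ of $W$, put
$$(\mathcal Bf)(e,k)=\sum_{a'}W_{ka'}(\mathcal Gf)(u,a').$$
Let $n$ be the number of pairs $(e,k)$.

If $\nu=1$, the indicator $f^*$ of a satisfying labeling has $\|f^*\|_\diamond=1$, and $b=\mathcal Bf^*$ lies in $\{\pm1\}^n$. For every instance,
$$\frac1n\|\mathcal Bf\|_2^2=\operatorname*{avg}_{\text{all }e=(v,u)}\ \sum_{a'}(\mathcal Gf)(u,a')^2\le\nu\|f\|_\diamond^2.\tag{10}$$
To prove the inequality, we may assume $f\ge0$ and $\|f\|_\diamond=1$. Label the vertices independently according to the sub-probability vectors $f(v,\cdot)$ and $(\mathcal Gf)(u,\cdot)$, assigning leftover mass arbitrarily. The expected fraction of satisfied edges is at least the middle term of (10).

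*A code.* Let $r=4^t$, $\kappa=\lceil\log_2n\rceil$ and $C=\sqrt r/\kappa$. Following [14], define $Q\in\{\pm1\}^{n\times r}$ with rows indexed by distinct binary polynomials $\phi$ of degree below $\kappa$, and columns indexed by $(x,y)\in\mathbb F_{2^t}^2$. The entries are $(-1)^{\mathrm{Tr}(y\phi(x))}$. Two distinct polynomials agree at fewer than $\kappa$ points. Hence distinct rows have inner product between 0 and $\kappa\sqrt r=r/C$. Define
$$\tilde{\mathcal B}(f_1,\dots,f_r)=\sum_{l=1}^rQ_{:,l}\circ\mathcal Bf_l .$$

*Part (a).* Take
$$A=\begin{bmatrix}\tilde{\mathcal B}\\I\end{bmatrix},\qquad X=\begin{bmatrix}CI_n\\0\end{bmatrix}.$$
The first $n$ features are singleton groups. The others are grouped by the pair $(l,v)$.

Suppose $\nu=1$. Let column $j$ of $Z$ have the blocks $f_l=(C/r)Q_{jl}b_jf^*$. Then $\operatorname{rank}(Z)\le r$, and
$$\tilde{\mathcal B}Z=\frac Cr\,(QQ^T)\circ(bb^T).$$
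This matrix has diagonal $C$ and off-diagonal entries of absolute value at most 1. Each lower group has mass $C/r\le1$. So $\mathrm{OPT}_r(X;A)\le1$.

Conversely, suppose that $N(X-AZ)\le C/2$, and put $M=\tilde{\mathcal B}Z$. The upper features give $\operatorname{tr}(M)\ge nC/2$. The lower features give $\|f_l\|_\diamond\le C/2$ for every block of every column. By (10), the columns of $M$ have length at most $(C/2)r\sqrt{n\nu}$. Thus
$$\operatorname{rank}(Z)\ge\frac{\operatorname{tr}(M)^2}{\|M\|_F^2}\ge\frac1{r^2\nu}.$$

*Part (b).* A sample is now a pair $(a,f)$, with $a\in\mathbb R^n$ and $f=(f_1,\dots,f_r)$. Give it the norm
$$\max\big\{\|Ca+\tilde{\mathcal B}f\|_\infty,\ \|a\|_1,\ \max_l\|f_l\|_\diamond\big\}.$$
Let $N$ be the maximum of this norm over the columns, and take $X=[I_n;\,0]$. If $\nu=1$, the matrix $[0;\,Z]$, with $Z$ as above, has error at most 1.

Suppose $[Z_0;\,Z_1]$ has error at most $C/2$, and put $M=CZ_0+\tilde{\mathcal B}Z_1$. Again $\operatorname{tr}(M)\ge nC/2$. The columns of $Z_0$ have length at most $1+C/2$. Some edge can always be satisfied, so $n\nu\ge1$. The columns of $M$ therefore have length at most
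$$\tfrac C2\big(2+C+r\sqrt{n\nu}\big)\le\tfrac C2\cdot4r\sqrt{n\nu}.$$
The rank is thus at least $1/(16r^2\nu)$.

*Parameters.* Take $r$ to be a power of 4 of order $(\log n_0)^{(c+2)/\gamma}$. Both constructions have polynomial size, and $h,\kappa=O(\log n_0)$. For large $n_0$ we have $r^{1/2-\gamma}h^c\le C/2$. Choose $c'$ so large that $16r^2(rh)^c<(\log n_0)^{c'}$ for large $n_0$.

If $\nu=1$, the supposed algorithm returns a solution of rank at most $(rh)^c$ and error at most $C/2$. If $\nu\le(\log n_0)^{-c'}$, no such solution exists. The algorithm would therefore decide an NP-hard problem. ∎

#### 7) Proof of Lemma 5.1

Fix a class $J=J_b$ of size $m$, and write $u=u_b$ and $\|a\|_J=N(a\mathbf 1_J^T)$. By admissibility, this is a monotone norm on $\mathbb R^d$. Apply Lemma 4.1 to $\Delta_J$ to get $s,U,V$, and put $\alpha=\rho/(\xi m)$.

*Columns.* Put into $\mathcal O$ the columns with $s_j=0$. There are none in $J_1$. For $b\ge2$ there are at most $\xi2^{b-1}$, each of mass at most $q(J_{b-1})/2^{b-2}$. Over all classes, their mass is at most $2\xi$.

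*Row lengths.* Let $a_i$ be the length of row $i$ of $\Delta_JU$. For a standard Gaussian vector $g$, we have $a=\sqrt{\pi/2}\;\mathbb E|\Delta_JUg|$. The matrix $(Ug)\mathbf 1_J^T$ has line sums at most $m\|Ug\|_\infty$, and $\mathbb E\|Ug\|_\infty\le\sqrt{2\alpha\ln(2m)}$. Since $2m\le2^h$, Jensen's inequality and Lemma 3.2 give
$$\|a\|_J\le m\sqrt{\pi\alpha\ln(2m)}\;N(\Delta)\le3m\sqrt{\alpha h}.$$

*Rows.* Put $\bar a=a/(3m\sqrt{\alpha h})$ and $\eta=\xi/h$. Add to $\mathcal O$ the set $\mathcal I$ of rows with $\eta\bar a_i>u_i$. The vector $(u+\eta\bar a)/(1+\eta)$ is feasible in (4). Comparing its objective value with that of $u$ gives
$$p(\mathcal I)\ln2-\ln(1+\eta)\le0 .$$
So $p(\mathcal I)\le2\eta$. Over all classes, the removed rows have mass at most $2\xi$.

On the remaining rows, the block $J$ of $\Delta^{\mathcal O}$ equals $(\Delta_JU)V^T$. Row $i$ of the first factor has length at most $3m\sqrt{\alpha h}\,u_i/\eta$, and the rows of $V$ have length at most $\sqrt\alpha$. The block is therefore $\operatorname{diag}(u)G$ with $\gamma_2(G)\le3m\alpha\sqrt h/\eta=\Gamma$. ∎

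#### 8) Proof of Lemma 5.2

For sign vectors $x$ and $y$,
$$x^TGy=\langle Y,\operatorname{diag}(x)R\operatorname{diag}(y)\rangle\le1 .$$
In particular, $\|G\mathbf 1\|_1\le1$ and $\|G^T\mathbf 1\|_1\le1$. Grothendieck's inequality, whose constant is below 2 (see [16]), gives $\sum_{ij}G_{ij}\langle x_i,y_j\rangle\le2$ for all unit vectors $x_i,y_j$.

By semidefinite duality, there are $p',q'\ge0$ of total mass at most 4 with
$$\begin{bmatrix}\operatorname{diag}(p')&G\\G^T&\operatorname{diag}(q')\end{bmatrix}\succeq0 .$$
Add $|G\mathbf 1|$ to $p'$ and $|G^T\mathbf 1|$ to $q'$. Increase the total mass to 6, and divide by 6. The result covers $Y$.

Now let $\mu$ be any cover. The quantity $\langle Y,R-R^{\mathcal O}\rangle$ is the sum of $G$ over the rows in $\mathcal O$, plus its sum over the columns in $\mathcal O$, minus its sum over their intersection. The first two sums total at most $6\mu(\mathcal O)$. Testing the matrix in (5) on the indicator of $\mathcal O$ shows that the third sum is at least $-3\mu(\mathcal O)$. ∎

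#### 9) Proof of Theorem 5.1

Work in the scaling $N(R)=1$. Let $L$ be an optimal matrix of rank at most $r$, and put $E=X-L$ and $\Delta=L-D_0$. Then $R=\Delta+E$ and $\operatorname{rank}(\Delta)\le\rho$. Theorem 4.1 gives $KN(E)\ge1$. We first show that
$$\min_{M\in\mathcal K_{n_s}}N(R-M)\le N(E)+38\xi.\tag{11}$$
If $N(E)\ge1$, take $M=0$. So assume $N(E)<1$, which gives $N(\Delta)\le2$.

Define $(Y_t,\mu_t)$ as in Step 3, also for $t=n_s$. Put
$$g_t=F_t(Y_t,\mu_t)-N(E)-36\xi,\qquad\delta_t=\|\mu_{t+1}-\mu_t\|_1 .$$
Note that $g_0\le1$.

*If $\mu$ moves, the value falls.* By Pinsker's inequality, $\mathrm{KL}$ is 1-strongly convex in the $\ell_1$ norm. The feasible set does not depend on $t$, and $F_{t+1}\le F_t$. Hence
$$g_{t+1}\le g_t-\frac{\xi}{2h}\,\delta_t^2.\tag{12}$$

*If $\mu$ barely moves, the value is small.* Take $\mathcal O$ from Lemma 5.1 for $\mu_t$, so that $\Delta^{\mathcal O}\in\mathcal K_{t+1}$. We have
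$$R-\Delta^{\mathcal O}=(R-R^{\mathcal O})+E^{\mathcal O}.$$
Setting rows and columns to zero is an average of sign changes, so $N(E^{\mathcal O})\le N(E)$. Also $\mu_{t+1}(\mathcal O)\le4\xi+\delta_t/2$. By Lemma 5.2,
$$F_{t+1}(Y_{t+1},\mu_{t+1})\le\langle Y_{t+1},R-\Delta^{\mathcal O}\rangle\le N(E)+36\xi+\tfrac92\delta_t .$$
That is,
$$g_{t+1}\le\tfrac92\delta_t.\tag{13}$$

*Convergence.* Suppose $g_{n_s}>0$. Then all $g_t$ lie in $(0,1]$. With $\theta=\xi/(41h)$, inequalities (12) and (13) give $g_t\ge g_{t+1}(1+\theta g_{t+1})$. Therefore
$$\frac1{g_{t+1}}-\frac1{g_t}\ge\frac{\theta}{1+\theta g_{t+1}}\ge\frac\theta2 .$$
Summing gives $g_{n_s}\le2/(\theta n_s)\le\xi$. So $g_{n_s}\le\xi$ in every case.

Every certificate has a cover, and the entropy penalty is at most $\xi$. Thus
$$\max_{N^*(Y)\le1}\ \min_{M\in\mathcal K_{n_s}}\langle Y,R-M\rangle\le N(E)+38\xi .$$
The minimax theorem now gives (11).

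*Rounding.* Write each block as $G_b=UV^T$, with rows of length at most $\sqrt\Gamma$. The Johnson–Lindenstrauss lemma maps these at most $d+n$ rows to dimension $O(h/\zeta^2)$ and changes their inner products by at most $\zeta\Gamma$. Such a map can be found deterministically [18].

With $\zeta=\xi/(h\Gamma)$, we get $\tilde G_b$ of rank $O(\rho^2h^6/\xi^6)$ with $\|G_b-\tilde G_b\|_\infty\le\xi/h$. By condition 2 of Definition 3.1 and the constraint in (4), the change in that block has norm at most $\xi/h$. Each member has at most $h$ blocks, so $N(M-\tilde M)\le\xi$. Hence
$$N(X-D)\le N(E)+39\xi\le(1+\varepsilon)N(E).$$

There are at most $n_sh=O(h^2/\xi^2)$ blocks in all, so $\operatorname{rank}(D)=O(\rho^2h^8/\xi^8)$. Substituting $\rho=O(rh^3)$ and $1/\xi=O(h^{5/2}\sqrt r/\varepsilon)$ gives $O(r^6\varepsilon^{-8}h^{34})$. ∎

### B. Finite Precision

We use the weak separation and optimization results of [19]. They provide approximate subgradients of $N$ and approximate values of $N^*$. They also solve our convex programs to accuracy $2^{-\mathrm{poly}}$ in polynomial time. The feasible sets have explicit inner and outer balls within their affine hulls. In Step 3 of Algorithm 2, the inner ball is centered at $Y=0$ and the uniform $\mu$. In Step 4, the variables are the mixing weights and the weighted Gram matrices of the blocks.

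The optimum $\mathrm{OPT}_r(X;A)$ vanishes exactly when $\operatorname{rank}(X)\le r$ and the columns of $X$ lie in the span of $A$. In that case $A^\dagger X$ is a solution. Otherwise the optimum is at least $2^{-\beta}$ times the larger of $\sigma_{r+1}(X)$ and $\|X-AA^\dagger X\|_F$. This is at least $2^{-\mathrm{poly}}$. So the doubling of $\tau$ takes polynomially many steps, and sufficiently small additive errors are small relative errors.

In Algorithm 1, all coefficient matrices have polynomially bounded norms. We store the low-rank terms in factored form and round to polynomially many bits after each round. The invariants have strict slack, and the rounding errors are absorbed by the gap between 2400 and 3000. The gap between $1.5\Lambda\tau$ and $2\Lambda\tau$ permits approximate tests and cuts.

In Algorithm 2, it suffices to scale so that $0.99\le N(R)\le1$. Solving (4) to accuracy $\xi/(3h)$ preserves the bound $p(\mathcal I)\le2\eta$. In Step 3, strong concavity lets us compute $\mu_t$ to within $\xi$ in $\ell_1$. Apply the proof to the exact maximizers for the sets $\mathcal K_t$ actually constructed. Then (12) is unchanged, and $36\xi$ in the definition of $g_t$ becomes $40.5\xi$. Allowing a further $2\xi$ for Steps 4 and 5, the excess error is at most $45.5\xi$, which is still below $\varepsilon N(E)$.
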